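\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Layer}{\mathcal{L}}
\newcommand{\neigh}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Prune}{\operatorname{Prune}}

\title{Beeping Shortest Paths via Random Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an anonymous beeping network with $n$ nodes and diameter $D$, in which a designated source knows a polynomial upper bound on $n$. Dufoulon, Emek and Gelles (ITCS 2023) showed that, with high probability, the nodes of a shortest path from the source to one of a set of destinations can be marked in $O(D\log\log n+\log^3 n)$ rounds, and the nodes of a shortest-path tree to all of them in $O(D\log^2 n+\log^3 n)$ rounds.

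We give short, self-contained proofs of both theorems, in the same model and with better bounds: $O(D+\log n)$ rounds for the path, which is optimal in the worst case, and $O(D\log n)$ rounds for the tree. No hypergraph decomposition is needed. Both algorithms repeat one rule: a node offers to leave with probability $1/4$, and it leaves unless a neighbor that depends on it objects. The path bound follows from a linear recurrence, and the tree bound from Hall's theorem.
\end{abstract}

\section{Introduction}

Finding a shortest path in a network involves two things: measuring distances, and choosing among the many paths that may be equally short. The choice is the harder part in the \emph{beeping model}~\cite{CK10}, where a node can only emit a beep or detect that at least one of its neighbors did so.

Dufoulon, Emek and Gelles~\cite{DEG23} initiated the study of this problem. Their network is a connected graph $G=(V,E)$ with $n$ anonymous randomized nodes and diameter $D$. It has a \emph{source} $s$, which knows a polynomial upper bound on $n$, and a set $Y$ of \emph{destinations}; to exclude trivialities, $Y\not\subseteq\{s\}$. The destinations wake up at arbitrary times, and beeps wake up the remaining nodes. In the end each node must say whether it lies on the constructed path.

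One can grow the path by electing one node at each distance from $s$, which takes $O(D\log n)$ rounds. To speed this up, the authors of~\cite{DEG23} first solve a \emph{hypergraph bipartite decomposition} (HBD) problem between every two adjacent distance layers. This gives a path in $O(D\log\log n+\log^3 n)$ rounds. Is such preparation necessary? We show that it is not: the elections in all layers can simply be held at the same time. (Theorem~\ref{thm:path} gives the full statement.)

\begin{theorem}[single path, simplified]\label{thm:path-intro}
In the setting above, the nodes of a shortest path from $s$ to some destination can be marked in $O(D+\log n)$ rounds whp.\footnote{\emph{With high probability} (whp) means with probability at least $1-n^{-c}$, where the constant $c>0$ may be chosen freely in advance.}
\end{theorem}

This bound is optimal in the worst case (Remark~\ref{rem:lower}). The second main theorem of~\cite{DEG23} connects the source to all destinations in $O(D\log^2 n+\log^3 n)$ rounds. Our election rule, applied to one layer at a time, improves that bound as well. (Theorem~\ref{thm:tree} gives the full statement.)

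\begin{theorem}[multiple paths, simplified]\label{thm:tree-intro}
In the setting above, the nodes of a shortest-path tree from $s$ to all destinations can be marked in $O(D\log n)$ rounds whp.
\end{theorem}

\subsection{Our Techniques}

\paragraph{The Pruning Rule.}
Let $A$ and $B$ be sets of nodes in adjacent distance layers, and suppose that every node of $A$ needs to keep a neighbor in $B$. Each node of $B$ offers to leave with probability $1/4$. A node of $A$ objects if all its neighbors in $B$ have offered, and an offer takes effect unless a neighbor objects.

A node of $A$ with $k$ neighbors in $B$ objects with probability $4^{-k}$, and then it holds back $k$ nodes. Since $k4^{-k}\le 1/4$ for every integer $k\geq 1$, the remaining set $B'$ satisfies
\[
\E|B'|\le \tfrac34|B|+\tfrac14|A|,
\]
whatever the degrees are. The inequality is linear, so it can be iterated even while $A$ is itself being pruned. If all layers are pruned together, their sizes therefore fall to the size of the source's layer, which is one.

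\paragraph{What Is Avoided.}
The HBD procedure of~\cite{DEG23} tries $\Theta(\log n)$ sampling rates, repeats each $\Theta(\log n)$ times, and in each repetition runs a $\Theta(\log n)$-round test of whether exactly one neighbor was sampled. The resulting colors are later transmitted in binary or in unary. The pruning rule replaces all of this. It uses one sampling rate, has no colors or identifiers, and never tests for uniqueness. Our wake-up phase is also shorter, because we need neither a global clock nor the shortest paths to each destination layer separately.

We do not reprove the results of~\cite{DEG23} about HBD itself. Also, their colors implicitly designate a parent for each tree node, whereas our tree algorithm computes what their task and theorem ask for, namely the node set of the tree.

\subsection{Additional Related Work}

When $|A|=1$, the pruning rule is the classical coin-flipping election, in which a round is void if it would eliminate every player. That process was analyzed by Prodinger~\cite{Pro93} and, for biased coins, by Janson and Szpankowski~\cite{JS97}. Our contribution is to run many such elections on overlapping sets of candidates, and to observe that they can be analyzed together.

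For leader election, the bound $O(D+\log n)$ was reached by pipelining comparisons of identifiers, by Casteigts et al.~\cite{CMRZ19} with constant-size messages and by Dufoulon, Burman and Beauquier~\cite{DBB18} with beeps. General simulations of message passing by beeps~\cite{Dav23,GKKM25} have an overhead polynomial in the maximum degree, so they do not give our bounds. We know of no earlier simplification or improvement of the two theorems of~\cite{DEG23}.

The ideas in our wake-up phase are known, and its outline follows~\cite{DEG23}. Beep waves are due to Ghaffari and Haeupler~\cite{GH13}. Czumaj and Davies~\cite{CD19} use returning waves to measure the eccentricity and to collect information. Absorbing clock offsets in blocks of three rounds is a standard device; see, e.g.,~\cite{FSW14,DBB18}. We prove everything that we need from these. The only external result we use is Hall's theorem.

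\section{Preliminaries}

\paragraph{Notations.}
The set of neighbors of $v$ is $\neigh_v$. \emph{Layer} $\Layer_i$ consists of the nodes at distance $i$ from $s$, and $d\le D$ is the index of the last nonempty layer. For $v\in\Layer_i$, its neighbors in $\Layer_{i-1}$ are its \emph{inner} neighbors and those in $\Layer_{i+1}$ are its \emph{outer} neighbors. Every node except $s$ has an inner neighbor. A set $B$ \emph{covers} a set $A$ if every node of $A$ has a neighbor in $B$. Logarithms are binary.

\paragraph{Model and Setting.}
We use the model of~\cite{DEG23}. Time consists of synchronous rounds, in each of which an awake node either beeps or listens. A listener learns whether at least one neighbor beeped, and a beeping node learns nothing. All nodes are initially asleep. A sleeping node with a beeping neighbor wakes up and acts from the next round on. Destinations may also wake up spontaneously, and at least one does. There is no common round counter.

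Nodes have independent random strings and no identifiers. Each node knows whether it is the source and whether it is a destination. The source knows a number $N$ with $n\le N\le n^{O(1)}$. Given the desired error exponent $c$, we put
\[
\lambda=\lceil (c+1)\log N\rceil=O(\log n),\qquad\text{so that}\qquad n2^{-\lambda}\le n^{-c}.
\]

\paragraph{Steps.}
We describe the algorithms in \emph{steps}, numbered $1,2,\dots$ identically at all nodes. In a step, each node may \emph{signal inward}, \emph{signal outward}, do both, or do neither. Whatever it does, it learns two bits: whether some outer neighbor signaled inward, and whether some inner neighbor signaled outward. Section~\ref{sec:wakeup} implements a step in six rounds.

\section{Problem Statement and Algorithm Overview}

Let $I=\{i\ge1 : Y\cap\Layer_i\ne\emptyset\}$. The source holds a \emph{distance policy} $\pi$, which selects a subset $J=\pi(I)\subseteq I$. As in~\cite{DEG23}, we assume that $J\neq\emptyset$. The targets are the nodes of $Y_J=\bigcup_{j\in J}(Y\cap\Layer_j)$. Every node $v$ must terminate with an output bit $z_v$, and there are two tasks.
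\begin{itemize}
\item \emph{Single shortest path.} The set $\{v:z_v=1\}$ must be the node set of a shortest path from $s$ to some node of $Y_J$.
\item \emph{Shortest-path tree.} The set $\{v:z_v=1\}$ must be the node set of a \emph{$Y_J$-spanning shortest-path tree}. This is a tree that is the union of shortest paths from $s$, one to each node of $Y_J$.
\end{itemize}
The marked nodes must also know their distance from $s$. Rounds are counted from the first wake-up to the last termination.

\subsection{Scheme Overview}

Each algorithm has a wake-up phase followed by a construction phase. The wake-up phase is deterministic and is treated in Section~\ref{sec:wakeup}.

\begin{theorem}\label{thm:wakeup}
\emph{(a)} Any algorithm that runs for $t$ steps can be executed in the beeping model, with arbitrary wake-up times, in $O(D+t)$ rounds.

\noindent\emph{(b)} There is a procedure of $5d+\lambda+3$ steps after which every node knows its layer index, $d$, $J$ and $\lambda$.
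\end{theorem}

The construction phase repeats the pruning rule of Section~\ref{sec:prune} according to a schedule that every node can compute from these values. Sections~\ref{sec:path} and~\ref{sec:tree} give the two schedules and prove the following theorems. They imply Theorems~7 and~8 of~\cite{DEG23}, and for $\pi(I)=I$ they give Theorems~\ref{thm:path-intro} and~\ref{thm:tree-intro}.

\begin{theorem}\label{thm:path}
For every distance policy there is a beeping algorithm that, whenever $J\neq\emptyset$, terminates in $O(D+\log n)$ rounds and solves the single shortest path task whp.
\end{theorem}

\begin{theorem}\label{thm:tree}
For every distance policy there is a beeping algorithm that, whenever $J\neq\emptyset$, terminates in $O(D\log n)$ rounds and solves the shortest-path tree task whp.
\end{theorem}

\section{The Pruning Rule}\label{sec:prune}

Let $A$ and $B$ be subsets of two adjacent layers, in either order, such that $B$ covers $A$. Every node knows whether it belongs to $A$ or to $B$. Algorithm~\ref{alg:prune} computes a subset of $B$ in two steps. A node offers to leave by staying silent in the first step.

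\begin{algorithm}[ht]
\caption{$\Prune(A,B)$}\label{alg:prune}
\begin{algorithmic}[1]
\State each $b\in B$, independently with probability $3/4$, signals toward the layer of $A$
\State each $a\in A$ that heard no such signal \emph{objects}, by signaling toward the layer of $B$
\State \Return the set of $b\in B$ that signaled in line 1 or heard an objection in line 2
\end{algorithmic}
\end{algorithm}

For $a\in A$, let $\delta(a)=|\neigh_a\cap B|\ge1$. For the analysis, let each $a\in A$ divide one unit equally among its neighbors in $B$. The \emph{load} of $b\in B$ is the amount it receives:
\[
w(b)=\sum_{a\in\neigh_b\cap A}\frac1{\delta(a)},\qquad\text{so}\qquad \sum_{b\in B}w(b)=|A|.
\]

\begin{lemma}\label{lem:prune}
If $B$ covers $A$, then $B'=\Prune(A,B)$ has the following properties.
\begin{enumerate}
\item[(1)] $B'$ always covers $A$.
\item[(2)] $\E|B'|\le\frac34|B|+\frac14|A|$.
\item[(3)] If $b\in B$ and $w(b)<1$, then $\Pr(b\in B')\le\frac78$.
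\end{enumerate}
\end{lemma}

\begin{proof}
If $a\in A$ objects, all its neighbors in $B$ remain. Otherwise one of them signaled, and that one remains. This proves (1).

Node $a$ objects with probability $4^{-\delta(a)}$, so the union bound gives
\[
\Pr(b\in B')\le\frac34+\sum_{a\in\neigh_b\cap A}4^{-\delta(a)}.
\]
Since $4^{-k}\le\frac1{4k}$ for all integers $k\ge1$, this is at most $\frac34+\frac14w(b)$. Summing over $b\in B$ proves (2). If $w(b)<1$, then every $a$ in the sum has $\delta(a)\ge2$. Since $4^{-k}\le\frac1{8k}$ for $k\ge2$, the probability is then at most $\frac34+\frac18w(b)\le\frac78$, which proves (3).
\end{proof}

Both applications use the numerical fact $(7/8)^6<1/2$.

\section{Single Shortest Path Construction}\label{sec:path}

Let $j=\max J$. Algorithm~\ref{alg:path} maintains a set $B_i\subseteq\Layer_i$ of candidates for each $0\le i\le j$. It starts with all nodes on shortest paths from $s$ to $Y\cap\Layer_j$, and then prunes every layer against the preceding one.

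\begin{algorithm}[ht]
\caption{Path construction phase}\label{alg:path}
\begin{algorithmic}[1]
\State $B_j\gets Y\cap\Layer_j$
\For{$i=j$ down to $1$}
  \State the nodes of $B_i$ signal inward, and $B_{i-1}\gets$ the set of nodes that hear them
\EndFor
\For{$t=1$ to $T=6(j+\lambda+1)$}
  \State $B_i\gets\Prune(B_{i-1},B_i)$, simultaneously for all $1\le i\le j$\label{line:all}
\EndFor
\State $z_v\gets1$ if $v\in B_0\cup\dots\cup B_j$, and $z_v\gets0$ otherwise
\end{algorithmic}
\end{algorithm}

All calls in line~\ref{line:all} use the sets as they were at the start of the iteration, and they share the same two steps. They do not interfere. In the first step all signals go inward, so $B_{i-1}$ hears only $B_i$. In the second all signals go outward, so $B_i$ hears only $B_{i-1}$.

\begin{lemma}\label{lem:path}
With probability at least $1-n^{-c}$, Algorithm~\ref{alg:path} marks exactly the nodes of a shortest path from $s$ to a node of $Y\cap\Layer_j$.
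\end{lemma}

\begin{proof}
Since $j\in I$, the initial set $B_j$ is nonempty. So after the first loop $B_0=\{s\}$, and $B_i$ covers $B_{i-1}$ for $1\le i\le j$. These properties persist: $B_0$ is never pruned, and by Lemma~\ref{lem:prune}(1) the new $B_i$ covers the old $B_{i-1}$, which contains the new one. In particular, no $B_i$ is ever empty. If all the sets end as singletons, then their elements form a path of length $j$ from $s$ to $Y\cap\Layer_j$, as required.

Let $x_i(t)$ be the expectation of $|B_i|-1$ after $t$ pruning iterations. Then $x_0(t)=0$ and $x_i(0)\le n$. Applying Lemma~\ref{lem:prune}(2) conditionally on the current sets and taking expectations, we get
\[
x_i(t+1)\le\tfrac34\,x_i(t)+\tfrac14\,x_{i-1}(t)\qquad(1\le i\le j).
\]
Because $\frac34\cdot2^i+\frac14\cdot2^{i-1}=\frac78\cdot2^i$, induction on $t$ yields
\[
x_i(t)\le n\,2^i\,(7/8)^t\qquad(0\le i\le j).
\]
Each $|B_i|-1$ is a nonnegative integer. By Markov's inequality, the probability that some $B_i$ is not a singleton at the end is at most
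\[
\sum_{i=1}^{j}x_i(T)\le n\,2^{j+1}(7/8)^{6(j+\lambda+1)}\le n2^{-\lambda}\le n^{-c}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Run the procedure of Theorem~\ref{thm:wakeup}(b), followed by the $j+2T$ steps of Algorithm~\ref{alg:path}. The total is $O(d+\lambda)$ steps, which is $O(D+\log n)$ rounds by Theorem~\ref{thm:wakeup}(a). Lemma~\ref{lem:path} gives correctness.
\end{proof}

\begin{remark}\label{rem:lower}
The usual symmetry argument (compare the bound for leader election in~\cite{GH13}) shows that anonymous nodes need $\Omega(D+\log n)$ rounds in the worst case. Take a path of length at least $2$ from $s$ to the only destination. Add a node $u'$ with the same neighbors as some internal node $u$, and pad the graph with leaves attached to $s$. Waking $s$ takes $\Omega(D)$ rounds.

Now fix the random strings of all nodes other than $u$ and $u'$. In the graph without $u'$, the string of $u$ determines its actions during the first $t$ rounds. Each action is one of four: silent, beeping, terminated with $0$, or terminated with $1$. By Cauchy--Schwarz, two independent strings yield the same action sequence with probability at least $4^{-t}$. If $u$ and $u'$ hold two such strings, both follow that sequence in the full graph, since two simultaneous beeps sound like one. A correct output has $z_u\ne z_{u'}$, so success within $t$ rounds with probability $1-n^{-c}$ requires $t\ge\frac c2\log n$.
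\end{remark}

\section{Shortest-path Tree Construction}\label{sec:tree}

For the tree, each marked node other than $s$ needs a parent, and each marked node outside $Y_J$ needs a child of its own. Algorithm~\ref{alg:tree} moves toward the source and prunes each layer against the finished layer just outside it. The covering property will supply the parents, and the loads will supply the children.

\begin{algorithm}[ht]
\caption{Tree construction phase}\label{alg:tree}
\begin{algorithmic}[1]
\State $B_d\gets Y_J\cap\Layer_d$
\For{$i=d-1$ down to $0$}
  \State $P_i\gets\Layer_i$
  \State \textbf{repeat} $6\lambda$ times: $P_i\gets\Prune(B_{i+1},P_i)$
  \State $B_i\gets P_i\cup(Y_J\cap\Layer_i)$
\EndFor
\State $z_v\gets1$ if $v\in B_0\cup\dots\cup B_d$, and $z_v\gets0$ otherwise
\end{algorithmic}
\end{algorithm}

We use Hall's theorem~\cite{Hal35}: a finite bipartite graph with sides $P$ and $A$ has a matching that saturates $P$ if every $S\subseteq P$ has at least $|S|$ neighbors in $A$.

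\begin{lemma}\label{lem:tree}
With probability at least $1-n^{-c}$, Algorithm~\ref{alg:tree} marks exactly the nodes of a $Y_J$-spanning shortest-path tree.
\end{lemma}

\begin{proof}
The layer $\Layer_i$ covers $B_{i+1}$, so by Lemma~\ref{lem:prune}(1) the set $P_i$ always covers $B_{i+1}$. Call $b\in\Layer_i$ \emph{light} if it is currently in $P_i$ and its load with respect to $(B_{i+1},P_i)$ is less than $1$.

While $P_i$ shrinks, $B_{i+1}$ is fixed, so the loads of the remaining nodes can only grow. Hence a node is light after a call to $\Prune$ only if it was light before the call and survived it. By Lemma~\ref{lem:prune}(3), a given node is light after all $6\lambda$ calls for its layer with probability at most $(7/8)^{6\lambda}\le2^{-\lambda}$. So with probability at least $1-n2^{-\lambda}\ge1-n^{-c}$, no final set $P_i$ contains a light node. Assume that this holds.

For each $i<d$ and each $S\subseteq P_i$,
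\[
|S|\le\sum_{b\in S}w(b)=\sum_{a\in B_{i+1}}\frac{|\neigh_a\cap S|}{|\neigh_a\cap P_i|}\le\bigl|\{a\in B_{i+1}:\neigh_a\cap S\ne\emptyset\}\bigr|.
\]
By Hall's theorem, there is a matching between $P_i$ and $B_{i+1}$ that saturates $P_i$. Let the parent of a matched node of $B_{i+1}$ be its partner, and let the parent of an unmatched node of $B_{i+1}$ be any of its neighbors in $P_i$.

Every marked node other than $s$ now has a marked parent one layer further in. This defines a tree on the marked nodes, rooted at $s$, in which all paths from the root are shortest paths of $G$. The tree contains $Y_J$. Any marked node outside $Y_J$ lies in some $P_i$ and therefore has a child. So all leaves are in $Y_J$, and the tree is the union of its paths from $s$ to the nodes of $Y_J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Run the procedure of Theorem~\ref{thm:wakeup}(b), followed by the $12\lambda d$ steps of Algorithm~\ref{alg:tree}. By Theorem~\ref{thm:wakeup}(a), this takes $O(D\log n)$ rounds. Lemma~\ref{lem:tree} gives correctness.
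\end{proof}

\section{Wake-up Phase}\label{sec:wakeup}

It remains to prove Theorem~\ref{thm:wakeup}. A beep wave from the source leaves each layer one round behind the preceding layer. We keep this offset, since it tells a listener from which side a beep comes.

\subsection{Implementing Steps}

\begin{proof}[Proof of Theorem~\ref{thm:wakeup}(a)]
Let $r(v)$ be the first round in which $v$ acts. Every node beeps in that round, so $|r(u)-r(v)|\le1$ for neighbors $u,v$. The source beeps a second time in round $r(s)+3$, which we call round $0$. Every other node $v$ listens from round $r(v)+2$ until it hears a beep, and beeps a second time in the next round.

By round $r(v)+2$ the first beeps of all neighbors of $v$ are over, so they cannot trigger its second beep. Moreover, $v\in\Layer_i$ has $r(v)+2\le r(s)+i+2=i-1$, so it is already listening in round $i-1$. It follows by induction that the nodes making their second beep in round $i$ are exactly those of $\Layer_i$. Indeed, in round $i-1$ all of $\Layer_{i-1}$ beeps, while the later layers have made at most their first beeps.

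Each node divides its time into \emph{frames} by counting from its second beep. For $k\ge1$, frame $k$ of a node in $\Layer_i$ consists of the rounds
\[
i+3k-1,\qquad i+3k,\qquad i+3k+1.
\]
The second beeps of its neighbors occur by round $i+1$, before its first frame. A node may beep only in the middle round of a frame, and it listens in the other two. Its neighbors lie in layers $i-1$, $i$ and $i+1$. Hence it hears a beep in the first round of frame $k$ exactly when an inner neighbor beeps in its own frame $k$, and in the last round exactly when an outer neighbor does.

Step $t$ uses frame $2t-1$ for outward signals and frame $2t$ for inward signals. No node acts before round $-3-D$, and all nodes finish step $t$ by round $d+6t+1$.
\end{proof}

\subsection{Learning the Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:wakeup}(b)]
Throughout the procedure, every node other than $s$ repeats each signal that it hears in the next step and in the same direction. Thus, for $i\ge1$, an outward signal started by $s$ in step $t$ is heard by all of $\Layer_i$ in step $t+i-1$. Likewise, an inward signal started in $\Layer_i$ in step $t$ is heard by $s$ in step $t+i-1$.

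The source signals outward in step $1$. A node of $\Layer_i$ hears this in step $i$ and so learns $i$. It starts an inward signal in step $i+1$ and, if it is a destination, another in step $i+2$. For every $i\ge1$, the source therefore hears a signal in step $2i$ if and only if $i\le d$, and in step $2i+1$ if and only if $i\in I$. The first even step in which it hears nothing is $2d+2$. At that point it knows $d$ and $I$, and it computes $J=\pi(I)$.

Let $\chi\in\{0,1\}^d$ be the indicator vector of $J$. Starting in step $2d+3$, the source sends the string
\[
1^d\,0\,\chi\,1^{\lambda}\,0
\]
outward, one bit per step, with a signal for $1$ and silence for $0$. Since $d\ge1$, every other node recognizes the start of the string as the second outward signal it hears. It reads $d$ from the first run of ones, then $J$ from $\chi$, and then $\lambda$. The last bit is sent in step $4d+\lambda+4$ and reaches $\Layer_d$ in step $5d+\lambda+3$. By then every node knows this step number, and all nodes end the procedure with that step.
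\end{proof}

\end{document}
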